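# Specification sketching for PSL: two missing regular expressions make it undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Specification sketching lets an engineer leave parts of a temporal formula open and have them filled in from positive and negative examples. Lutz, Neider and Roy showed that, for Linear Temporal Logic and ultimately periodic examples, the existence of a consistent completion can be decided in NP. They proposed to carry the approach over to the Property Specification Language (PSL). We show that decidability is lost once regular expressions may be left open and the sketch may use PSL's length-matching intersection. We give one explicit sketch, over three propositions and with two placeholders that occur once each, for which it is undecidable whether a given sample admits a completion. This holds even for a bounded number of examples, and no computable function bounds the size of the smallest completion. Two occurrences are the fewest possible. Indeed, for core PSL with intersection, the problem is decidable whenever no intersection has a placeholder under a star in one operand and a placeholder in the other. For sketches without intersection, it is in NP.

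**Keywords:** Formal Specifications · Property Specification Language · Sketching · Undecidability

## 1 Introduction

A verification tool is only as useful as the specification it is given, and temporal specifications are hard to get right. Lutz, Neider and Roy [8] proposed *specification sketching* to divide this work between an engineer and an algorithm. The engineer writes a formula with placeholders and labels some executions as desired or undesired. The algorithm then fills in the placeholders in agreement with the labels.

A sketch may be wrong, in which case no completion exists and a search through ever larger candidates never stops. For Linear Temporal Logic (LTL), the central theorem of [8] removes this danger: the existence of a completion is decidable, and even in NP. Both sketching algorithms of [8] begin with this test. Its proof uses little about LTL. A sample of ultimately periodic words has finitely many suffixes, so all that matters about a missing subformula fits into a finite table.

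It is therefore reasonable to expect the theorem to extend to the Property Specification Language (PSL) [5], one of the languages that [8] names for future work. PSL is an industrial standard that adds regular expressions to LTL. It is interpreted over the same words, and it defines only ω-regular properties. As an illustration, suppose that every request should start a sequence of bursts that exactly fills one grant window. An engineer who cannot yet describe bursts and windows might write

$$\mathbf G\big(\mathit{req}\rightarrow(?_1^{\,*}\cap\ ?_2)!\big).$$

Here the placeholders stand for regular expressions, $\cap$ is PSL's length-matching intersection `&&`, and $r!$ says that some nonempty prefix matches $r$. We give the definitions in Section 2 and state the problem in Section 3.

In Section 4, we show that the expectation is false. Let $\mathtt a,\mathtt b,\mathtt c,\mathtt d,\mathtt o,\#$ be six distinct valuations of three propositions. Let $\mathtt m$ match $\mathtt a$ or $\mathtt d$, and let $\top$ match any symbol. Our sketch is

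$$
\begin{aligned}
\varphi^?_\star&=(\rho_1^{\,*}\cap\rho_2)!\,,\quad\text{where}\\
\rho_1&=\mathtt d\,\mathtt o^*\#+\Big(\top\ ?_1\,(\varepsilon+\mathtt m+\top^+\mathtt m\,\mathtt o)\ \cap\ \big(\mathtt b\,\top^*(\neg\#)+(\mathtt c+\mathtt m)\,\top^*\#\big)\Big),\\
\rho_2&=(\varepsilon+\mathtt c\,\mathtt o^*\#)\,(\mathtt b+\mathtt m)\ ?_2\,(\varepsilon+\mathtt m\,\mathtt o+\top^+\mathtt m).
\end{aligned}
\tag{1}
$$

It is undecidable whether this one sketch can be completed consistently with a given sample (Theorem 1). As a consequence, its smallest completions exceed every computable bound, although every sample has a consistent LTL formula of polynomial size.

In Section 5, we show how far the table method does reach in core PSL with intersection. The problem is decidable for all sketches in which no intersection has a placeholder under a star in one operand and a placeholder in the other (Theorem 2). Undecidability thus needs intersection, a star above a placeholder, and two placeholder occurrences. For sketches without intersection, the NP bound of [8] carries over (Theorem 3). We close with open questions in Section 6.

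### Related Work

The closest work is that of Lutz, Neider and Roy [8], from which we take the problem, the notion of a sample and the table method. Roy, Fisman and Neider [14] learn minimal formulas in a core fragment of PSL that has no intersection. They use no sketch, so a consistent formula always exists. The known hardness results for learning temporal formulas [1, 9] concern a bound on the formula size and establish NP-hardness. Our lower bound involves no size bound. We are not aware of earlier work on the decidability of sketching for PSL.

Sketches of regular expressions, including expressions with intersection, are used in synthesis from examples [3, 15]. There the examples are finite words. A placeholder for an arbitrary expression then matters only on finitely many factors, and the phenomenon studied here cannot arise.

The arithmetic in our proof is classical. J. Robinson [13] defined multiplication from addition and divisibility through the identity $\mathrm{lcm}(x,x+1)=x^2+x$. The existential theory of addition and divisibility is decidable [7], but restricted quantifier alternation already defines the least common multiple and makes it undecidable [2, 12]. Göller et al. [6] reduce Hilbert's tenth problem to model checking of parametric one-counter automata, which resemble the weighted graphs of Section 4.2. Our Lemma 1 is a variant of these arguments, and we do not claim its idea. Our contribution is to encode such arithmetic entirely in the examples, for a fixed sketch that mentions each placeholder once, and to prove the complementary decidability results.

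## 2 Preliminaries

**Words.** Let $\mathcal P$ be a finite set of propositions and $\Sigma=2^{\mathcal P}$. For an infinite word $\alpha$, we write $\alpha[0,n)$ for its prefix of length $n$ and $\alpha[n,\infty)$ for the remaining suffix. A word is *ultimately periodic* if it equals $uv^\omega$ with $u\in\Sigma^*$ and $v\in\Sigma^+$.

**Regular Expressions.** *Expressions* are given by

$$r::=\varepsilon\mid\xi\mid r+r\mid r\,r\mid r^*\mid r\cap r,$$

where $\xi$ is a propositional formula over $\mathcal P$. The language $L(\xi)$ consists of the symbols satisfying $\xi$. The operators denote union, concatenation, Kleene star and intersection. Concatenation binds more tightly than $+$ and $\cap$. We write $\top$ for *true* and $r^+$ for $rr^*$, and we identify a symbol with the propositional formula that matches only this symbol.

**Property Specification Language.** PSL formulas are built from propositions using the LTL operators $\neg,\lor,\land,\mathbf X,\mathbf F,\mathbf G,\mathbf U$ and the *trigger* $r\mapsto\varphi$. A word $\alpha$ satisfies $r\mapsto\varphi$ if $\alpha[n-1,\infty)$ satisfies $\varphi$ for every $n\ge1$ with $\alpha[0,n)\in L(r)$. We abbreviate $\neg(r\mapsto\mathit{false})$ by $r!$. The *size* of a formula is the number of its distinct subformulas and subexpressions.

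This is the core fragment of [14] together with intersection. Our upper bounds are for this syntax. The lower bound also holds for the full standard, because its proof allows a placeholder to denote any language.

**Diophantine Equations.** We use the theorem of Davis, Putnam, Robinson and Matiyasevich [4, 10] in the following form. For every recursively enumerable set $E$ of positive integers, there are nonzero polynomials $G_1,G_2$ with positive integer coefficients such that $n\in E$ if and only if $G_1(n,\bar y)=G_2(n,\bar y)$ has a solution $\bar y$ in positive integers.

## 3 Problem Formulation

**PSL Sketch.** The LTL sketches of [8] have Type-0 placeholders for formulas, and Type-1 and Type-2 placeholders for unary and binary LTL operators. PSL has a second syntactic category, so we add *expression placeholders*, which may stand wherever an expression may. A *PSL sketch* is a PSL formula that may contain placeholders of these four kinds. A *completion* replaces each placeholder by an object of its kind, using the same object at all of its occurrences. Occurrences are counted in the syntax tree.

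**Input Sample.** As in [8], a *sample* $\mathcal S=(P,N)$ is a pair of disjoint finite sets of ultimately periodic words, the positive and the negative *examples*. Its size $|\mathcal S|$ is the sum of $|uv|$ over all examples $uv^\omega$. A formula is *consistent* with $\mathcal S$ if it holds on all words of $P$ and on no word of $N$.

**Problem 1 (PSL sketch existence).** Given a PSL sketch $\varphi^?$ and a sample $\mathcal S$, decide whether some completion of $\varphi^?$ is consistent with $\mathcal S$.

The corresponding problem for LTL is in NP [8, Theorem 2]. That proof depends on the following fact.

**Remark 1** ([8, Remark 1])**.** Every sample $\mathcal S$ has a consistent LTL formula of size $\mathcal O(|\mathcal S|^4)$.

One can therefore guess the truth values of a Type-0 placeholder on the suffixes of the sample and build a formula afterwards. For an expression placeholder, the analogous guess would record between which suffixes the expression has a match. This is not enough.

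**Example 1.** The word $\emptyset^\omega$ has only one suffix, so all expressions $\top^n$ with $n\geq1$ have the same record. Yet $(\top^n\cap\top^{n'})!$ holds on this word only if $n=n'$.

Intersection can thus compare the lengths of matches that run through the period many times. We show next that no computable refinement of the record repairs this.

## 4 Undecidability of Sketch Existence

We proceed through two intermediate problems. *Sum systems* contain the arithmetic, and *jump systems* lay it out along a periodic line. The sketch (1) then acts as an interpreter for jump systems.

### 4.1 Sum systems

A *sum system* has an ordered list of variables $x_1,x_2,\dots$ ranging over the positive integers, and it may prescribe the values of some of them. It has finitely many constraints of the forms

$$z\in Z_1+\dots+Z_h\qquad\text{and}\qquad z\notin Z_1+\dots+Z_h\qquad(h\ge1).$$

Here $z$ is a variable, and each *summand* $Z_i$ is either $\{x\}$ or $\langle x\rangle=\{x,2x,3x,\dots\}$ for a variable $x$ that precedes $z$. Sets are added elementwise.

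**Lemma 1.** *For every recursively enumerable set $E$ of positive integers, there is a sum system that has a solution with $x_1=1$ and $x_2=n$ if and only if $n\in E$.*

*Proof.* Start from $G_1(n,\bar y)=G_2(n,\bar y)$ and name all intermediate results. This gives equations $y=1$, $y=y'$, $y=y'+y''$ and $y=y'y''$ in positive unknowns, one of which is $n$. Let $T(y)=y(y+1)$. Then $y=y'y''$ is equivalent to

$$T(y'+y'')=T(y')+T(y'')+y+y.$$

Hence we may assume that all equations are between terms built from $1$, the unknowns, $+$ and $T$.

We use $x_1$ for $1$ and $x_2$ for $n$. Next come variables for the other unknowns, and then variables for the compound subterms, from the bottom up. A subterm $z=x+y$ is defined by $z\in\{x\}+\{y\}$. For $z=T(x)$, we insert a new variable $y$ before $z$ and require

$$y\in\{x\}+\{x_1\},\qquad z\in\langle x\rangle,\qquad z\in\langle y\rangle,\qquad z\notin\langle x\rangle+\langle y\rangle .$$

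Since $x$ and $y=x+1$ are coprime, the middle two constraints say that $z=kxy$ for some $k\ge1$. If $k\ge2$, then $z=xy+(k-1)xy$ violates the last constraint. If $k=1$, the last constraint holds: an equality $xy=ix+jy$ with $i,j\ge1$ would give $y\mid i$ and hence $ix+jy>xy$. So the constraints say exactly that $z=T(x)$.

Finally, for each equation whose sides have the variables $x$ and $y$, we append a new variable $z$ with $z\in\{x\}$ and $z\in\{y\}$. ∎

If the sketch may depend on the system and repeat its placeholders, undecidability follows quickly.

**Proposition 1.** *Problem 1 is undecidable for the fixed sample $(\{\emptyset^\omega\},\emptyset)$, with the sketch as input.*

*Proof.* For each variable $x$ of a sum system, take an expression placeholder $?_x$ and let $e_x=\top\,?_x$. The formula $e_x!\land\neg(e_x\cap e_x\top^+)!$ holds on $\emptyset^\omega$ exactly if $e_x$ matches a unique prefix. We regard the length of this prefix, which can be any positive integer, as the value of $x$.

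A prescribed value $k$ is expressed by $(e_x\cap\top^k)!$. A constraint on $z$ is expressed by $(e_z\cap r_1\cdots r_h)!$ or its negation, where $r_i=e_x$ if $Z_i=\{x\}$ and $r_i=e_x^+$ if $Z_i=\langle x\rangle$. The conjunction of all these formulas has a consistent completion if and only if the system is solvable. Now apply Lemma 1. ∎

In the sketch (1), none of this freedom is available. All variables must share the two placeholders, and all constraints must be tested by the outer intersection.

### 4.2 Jump systems

A *jump system* has a period $p\ge1$, *phases* $0,\dots,p-1$, and a set $D$ of phases. Its unknown is a function $f$ from phases to positive integers. This function defines two kinds of *moves* on the *positions* $t\in\mathbb N$:

- a *jump* from $t$ to $t+f(t\bmod p)$;
- a *skip* from $t$ to $t+1$, allowed if $t\bmod p\in D$.

A *query* is a pair $(i,t)$ of a phase $i$ and a position $t>i$. It *holds* if $i+f(i)$ is reachable from $t$ by zero or more moves. The system prescribes some values of $f$ and lists finitely many positive and negative queries. A *solution* is a function $f$ with the prescribed values for which all positive queries hold and no negative query holds.

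**Lemma 2.** *From a sum system one can compute a jump system that is solvable if and only if the sum system is. Its period and its queries do not depend on the values that the sum system prescribes.*

*Proof.* We first express the constraints by paths in a weighted graph. We then lay the graph out on the phases.

*The graph.* For each constraint, with left-hand side $z$ and summands $Z_1,\dots,Z_h$, create fresh *copies* $u_1,\dots,u_h$. The *original* $\bar u_i$ of $u_i$ is the variable in $Z_i$. Variables and copies are called *units*. We order the units by inserting $u_1,\dots,u_h$, in this order, between $z$ and the preceding variable. Thus $\bar u_i<u_i<z$.

Each unit $u$ has six nodes: $\mathit{in}_u$, $\mathit{out}_u$, $\mathit{hub}_u$ and three *rulers* $A_u,B_u,C_u$. The edges are as follows.

1. Each unit $u$ has an edge $\mathit{in}_u\to\mathit{out}_u$ of unknown weight $w(u)\ge1$.
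2. Each unit $u$ has edges $\mathit{out}_u\to\mathit{hub}_u$, $A_u\to\mathit{out}_u$, $B_u\to\mathit{out}_u$ and $C_u\to\mathit{hub}_u$ of weight $0$. Each ruler has a self-loop of weight $1$.
3. Each constraint contributes the following edges of weight $0$:
   - $\mathit{hub}_{\bar u_i}\to\mathit{out}_{u_i}$ for all $i$;
   - $\mathit{hub}_{u_i}\to\mathit{in}_{u_{i+1}}$ for $i<h$, and $\mathit{hub}_{u_h}\to\mathit{out}_z$;
   - $\mathit{hub}_{u_i}\to\mathit{in}_{u_i}$ whenever $Z_i=\langle\bar u_i\rangle$.
4. A hub that still has no outgoing edge receives a self-loop of weight $1$.

Let $W(v,v')$ be the set of weights of paths from $v$ to $v'$, where paths may repeat edges. We need three facts.

**(a)** *Every path from $\mathit{hub}_u$ to $\mathit{out}_u$ passes through $\mathit{in}_u$. If $u$ is a variable, there is no such path.*

No edge leads to a smaller unit, so such a path stays within the unit $u$. Apart from a self-loop, the only possible edge from $\mathit{hub}_u$ within this unit goes to $\mathit{in}_u$. That edge exists only for copies.

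**(b)** *For a copy $u$, we have $w(u)\in W(\mathit{in}_{\bar u},\mathit{out}_u)$ if and only if $w(u)=w(\bar u)$.*

A path from $\mathit{in}_{\bar u}$ to $\mathit{out}_u$ through $\mathit{in}_u$ has weight at least $w(\bar u)+w(u)>w(u)$. Any other path enters $\mathit{out}_u$ from $\mathit{hub}_{\bar u}$, since no ruler is reachable. Before its last edge it therefore stays within the unit $\bar u$. So it is the path $\mathit{in}_{\bar u},\mathit{out}_{\bar u},\mathit{hub}_{\bar u},\mathit{out}_u$, which has weight $w(\bar u)$.

**(c)** *For each constraint, $W(\mathit{in}_{u_1},\mathit{out}_z)=Z_1+\dots+Z_h$, where $Z_i$ is evaluated at $w(u_i)$.*

A path from $\mathit{in}_{u_1}$ to $\mathit{out}_z$ traverses the units $u_1,\dots,u_h$ in order and then enters $\mathit{out}_z$. By (a), it cannot return there later. It uses the edge of weight $w(u_i)$ once if $Z_i$ is a singleton, and any positive number of times otherwise.

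*The layout.* List all rulers first. Then list $\mathit{out}_u,\mathit{hub}_u$ for the units in increasing order, and finally $\mathit{in}_u$ for the units in decreasing order. Every edge of weight $0$ points forward in this list.

Following the list, give each node a block of consecutive phases, one for each of its outgoing edges. Thus $p$ is the number of edges. Let $D$ contain the phases that are not last in their block. Write $[v]$ for the first phase of $v$, and let $\mathrm{pos}(v,n)=[v]+np$.

If phase $i$ belongs to an edge with target $v'$ and known weight $k$, prescribe

$$f(i)=\mathrm{pos}(v',k)-i.$$

This applies to the edges in items 2–4, and to the edges in item 1 of variables with a prescribed value. The number $f(i)$ is positive because $k\ge1$ or the edge points forward.

From now on, $f$ has the prescribed values. Call $f$ *aligned* if for every unit $u$ there is a number $w(u)\ge1$ with

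$$[\mathit{in}_u]+f([\mathit{in}_u])=\mathrm{pos}(\mathit{out}_u,w(u)).$$

Aligned functions correspond bijectively to choices of positive weights $w$ that respect the values prescribed by the sum system. From $\mathrm{pos}(v,n)$, skips select an outgoing edge of $v$ and the next jump follows it. Skips never leave a block. Hence, for aligned $f$,

$$\mathrm{pos}(v',n')\text{ is reachable from }\mathrm{pos}(v,n)\iff n'-n\in W(v,v').\tag{2}$$

*The queries.* Write $Q(u,v,n)$ for the pair $([\mathit{in}_u],\mathrm{pos}(v,n))$. We use the following queries.

- **(Q1)** For each unit $u$, the queries $Q(u,A_u,1)$ and $Q(u,B_u,1)$ are positive, and $Q(u,C_u,1)$ is negative.
- **(Q2)** For each copy $u$, the query $Q(u,\mathit{in}_{\bar u},0)$ is positive.
- **(Q3)** For each constraint, $Q(z,\mathit{in}_{u_1},0)$ is positive if the constraint uses $\in$, and negative otherwise.

In each pair the position exceeds the phase. For (Q2) and (Q3), this is because the $\mathit{in}$-nodes are listed in decreasing order.

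We claim that $f$ meets (Q1) if and only if it is aligned. Let $f$ be aligned. The self-loops give paths of weight $w(u)-1$ from $A_u$ and from $B_u$ to $\mathit{out}_u$. By (a), every path from $C_u$ to $\mathit{out}_u$ has weight at least $w(u)$. So (Q1) follows from (2).

Conversely, suppose that $f$ meets (Q1), and let $e=[\mathit{in}_u]+f([\mathit{in}_u])$. The moves from the phases of the rulers and of $\mathit{out}_u$ are prescribed. A sequence of moves from $\mathrm{pos}(A_u,1)$ stays in phases of $A_u$ until it jumps to some $\mathrm{pos}(\mathit{out}_u,n)$ with $n\ge1$. The only move from there leads to $\mathrm{pos}(\mathit{hub}_u,n)$. This position is reachable from $\mathrm{pos}(C_u,1)$, so the negative query implies that $e$ is not reachable from it. Therefore $e$ either has a phase of $A_u$ or equals $\mathrm{pos}(\mathit{out}_u,n)$ for some $n\ge1$. The same holds with $B_u$ in place of $A_u$. The two rulers have disjoint phases, so the second alternative holds. This proves the claim.

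Finally, let $f$ be aligned. By (2) and (b), the queries (Q2) say that every copy has the weight of its original. Given this, (2) and (c) show that the queries (Q3) say that $w$ satisfies the constraints of the sum system. ∎

### 4.3 Encoding a jump system in the examples

We now turn to the sketch (1). Call the words of $L(\rho_1)$ *steps*. The idea is that $\rho_1^*$ performs a sequence of moves while $\rho_2$ performs a single jump, so that their intersection tests a query. Examples that begin with $\mathtt b$ use the remaining alternatives in (1) to force both placeholders to describe the same function $f$.

**Lemma 3.** *From a jump system with period $p$ and $k$ queries, one can compute a sample $\mathcal S$ with at most $5(p+k)$ examples such that the following hold.*

1. *If some languages $X$ for $?_1$ and $Y$ for $?_2$ make $\varphi^?_\star$ consistent with $\mathcal S$, then the system is solvable.*
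2. *If the system is solvable, then some finite language $X=Y$ makes $\varphi^?_\star$ consistent with $\mathcal S$.*

*Proof.* Number the queries $p,\dots,p+k-1$. We call the phases and these numbers *sites*. For a phase $i$, let $\nu(i)=(i+1)\bmod p$. Let $\lambda(i)=\mathtt d$ if $i\in D$, and $\lambda(i)=\mathtt a$ otherwise. For the site $q$ of a query $(i,t)$, let $\nu(q)=i$, and regard $t-i+1$ as a prescribed value for $q$.

For every site $j$, define an ultimately periodic word by

$$\tau_j=\mathtt o^{\,j+1}\,\#\ \lambda(\nu(j))\ \tau_{\nu(j)}.$$

It contains neither $\mathtt b$ nor $\mathtt c$. For $n\ge1$, let $\tau_{j,n}$ be the prefix of $\tau_j$ that ends with its $n$-th $\#$. The sample consists of the following examples.

- **(S1)** For each site $j$, the word $\mathtt a\tau_j$ is positive and $\mathtt b\tau_j$ is negative.
- **(S2)** For each site $j$ with a prescribed value $n$, the word $\mathtt a\tau_{j,n}\mathtt o^\omega$ is positive. If $n>1$, the word $\mathtt a\tau_{j,n-1}\mathtt o^\omega$ is negative.
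- **(S3)** For each query site $q$, the word $\mathtt c\tau_q$ has the sign of the query.

Any two of these words differ in their first symbol, in the length of their first block of $\mathtt o$'s, or in their number of $\#$'s. So they form a sample.

A *cell of site $j$* is a symbol $\mathtt a$, $\mathtt c$ or $\mathtt d$ followed by $\mathtt o^{j+1}\#$. Every example that does not begin with $\mathtt b$ is a sequence of cells, possibly followed by $\mathtt o^\omega$. For arbitrary languages $X$ and $Y$, put

$$X_j=\{n\ge1\mid\tau_{j,n}\in X\},\qquad Y_j=\{n\ge1\mid\tau_{j,n}\in Y\}.$$

*Matches in examples without $\mathtt b$.* By the inner intersection in $\rho_1$, every step in such an example ends with $\#$. Among the alternatives that follow $?_1$ or $?_2$ in (1), only $\varepsilon$ allows a match to end with $\#$. This gives two facts.

- **(i)** The steps that start at a cell of site $j$ are exactly the blocks of $n$ whole cells of the example such that $n\in X_j$, or $n=1$ and the cell begins with $\mathtt d$.
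- **(ii)** Consider the prefixes that match $\rho_2$ and end with $\#$. If the first cell has site $j$ and begins with $\mathtt a$, they are the prefixes of $n$ cells with $n\in Y_j$. In $\mathtt c\tau_q$, they are the prefixes of $1+n$ cells with $n\in Y_{\nu(q)}$.

*Simulation.* Suppose that there is a function $f$ on the sites with

$$X_j=Y_j=\{f(j)\}\quad\text{for every site } j.\tag{3}$$

By (i) and (ii), the completed formula holds on every $\mathtt a\tau_j$. It holds on $\mathtt a\tau_{j,n}\mathtt o^\omega$ if and only if $f(j)\le n$. So the examples (S2) are classified correctly if and only if $f$ has all prescribed values.

Assume that it does, and let $q$ be the site of a query $(i,t)$. Number the cells of $\mathtt c\tau_q$ by $i-1,i,i+1,\dots$. For $s\ge i$, cell $s$ has site $s\bmod p$, and it begins with $\mathtt d$ exactly if $s\bmod p\in D$. By (i), the first step leads to the start of cell $i-1+f(q)=t$, and the later steps are exactly the moves of the jump system. By (ii), the only match of $\rho_2$ that ends with $\#$ leads to the start of cell $i+f(i)$. Hence the formula holds on $\mathtt c\tau_q$ if and only if the query holds.

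Under (3), therefore, (S2) and (S3) are classified correctly if and only if $f$ solves the jump system and has the prescribed values on the query sites.

*Proof of statement 1.* It suffices to derive (3) from (S1). Since $\mathtt a\tau_j$ is positive, (i) and (ii) show that $X_j$ and $Y_j$ are nonempty. Take any $n\in X_j$ and $n'\in Y_j$. Let $\ell\in\{\mathtt a,\mathtt d\}$ be the symbol that follows $\tau_{j,\max(n,n')}$ in $\tau_j$.

- If $n>n'$, the prefix $\mathtt b\,\tau_{j,n}\,\ell$ of $\mathtt b\tau_j$ is a step, by the alternative $\mathtt m$. It also matches $\rho_2$, by the alternative $\top^+\mathtt m$.
- If $n<n'$, the prefix $\mathtt b\,\tau_{j,n'}\,\ell\,\mathtt o$ of $\mathtt b\tau_j$ is a step, by the alternative $\top^+\mathtt m\,\mathtt o$. It also matches $\rho_2$, by the alternative $\mathtt m\,\mathtt o$.

Both cases are impossible because $\mathtt b\tau_j$ is negative. Thus $n=n'$, which proves (3).

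*Proof of statement 2.* Extend a solution $f$ to the query sites by their prescribed values, and let

$$X=Y=\{\tau_{j,f(j)}\mid j\text{ is a site}\}.$$

The initial block $\mathtt o^{j+1}\#$ identifies the site. Hence $\tau_{j,f(j)}$ is the only word of $X$ that is a prefix of $\tau_j$. So (3) holds, and it only remains to check the negative examples $\mathtt b\tau_j$.

Suppose that a nonempty prefix of $\mathtt b\tau_j$ matches $\rho_1^*\cap\rho_2$. Its first step begins with $\mathtt b$ and so cannot end with $\#$. This step is therefore $\mathtt b\,\tau_{j,f(j)}\,y$ with $y\in L(\mathtt m+\top^+\mathtt m\,\mathtt o)$. The next symbol is $\mathtt o$ or $\#$, and no step begins with either. So the prefix consists of this step alone.

Since the prefix also matches $\rho_2$, we have $y\in L(\varepsilon+\mathtt m\,\mathtt o+\top^+\mathtt m)$. But the two languages for $y$ are disjoint. A word ending with $\mathtt a$ or $\mathtt d$ has length $1$ in the first and length at least $2$ in the second. A word ending with $\mathtt o$ has length at least $3$ in the first and length $2$ in the second. This contradiction completes the proof. ∎

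Combining the three lemmas gives our main result.

**Theorem 1.** *There is a constant $K$ such that the following problem is $\Sigma^0_1$-complete, and hence undecidable: given a sample over three propositions with at most $K$ examples, does the fixed sketch $\varphi^?_\star$ have a consistent completion? The same holds if $?_1$ and $?_2$ are replaced by two occurrences of a single placeholder.*

*Proof.* The problem is in $\Sigma^0_1$ because one can enumerate the completions and test each for consistency. This test is the placeholder-free case of Theorem 2 below.

For hardness, fix a $\Sigma^0_1$-complete set $E$ and its sum system from Lemma 1. Given $n$, prescribe $x_1=1$ and $x_2=n$, and apply Lemmas 2 and 3. Every finite language is denoted by an expression. Hence the resulting sample admits a completion if and only if $n\in E$. The period and the queries do not depend on $n$, so the number of examples is bounded by a constant. The last statement holds because Lemma 3(2) provides $X=Y$. ∎

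**Corollary 1.** *For every computable function $g$, there is a sample $\mathcal S$ such that $\varphi^?_\star$ has a completion consistent with $\mathcal S$, but none of size at most $g(|\mathcal S|)$.*

*Proof.* Otherwise, testing the finitely many completions of size at most $g(|\mathcal S|)$ would decide the problem of Theorem 1. ∎

By Remark 1, the same samples have small consistent formulas, so this growth is caused by the sketch alone. A search by increasing size, as in the second algorithm of [8], still finds a completion whenever there is one. However, no algorithm can tell it when to give up.

## 5 Decision Procedures for Restricted Sketches

We call an expression of a sketch *closed* if it contains no placeholder. We call it *flat* if all of its starred subexpressions are closed. A sketch is *tame* if each of its subexpressions $r\cap r'$ is flat or has a closed operand. Equivalently, no intersection has a placeholder under a star in one operand and a placeholder in the other.

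In particular, a sketch is tame if it has at most one occurrence of an expression placeholder, or no placeholder under a star, or no intersection. Type-0, Type-1 and Type-2 placeholders are not restricted.

We first separate the expressions from the rest of the sketch, using the table method of [8]. Let $U$ be the set of suffixes of the examples, and let $M=|U|\le|\mathcal S|$. The *profile* of a language $L$ is the relation

$$R(L)=\{(\alpha,\alpha[n-1,\infty))\mid\alpha\in U,\ n\ge1,\ \alpha[0,n)\in L\}\subseteq U\times U.$$

A *guess* consists of

- an operator for each Type-1 and Type-2 placeholder;
- a subset of $U$ for each Type-0 placeholder;
- a relation $R_r\subseteq U\times U$ for each trigger $r\mapsto\psi$ of the sketch.

Given a guess, we can evaluate all subformulas on $U$ from the bottom up in polynomial time. A Type-0 placeholder holds on its subset. A trigger $r\mapsto\psi$ holds at $\alpha$ if $\psi$ holds at every $\beta$ with $(\alpha,\beta)\in R_r$.

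The guess is *accepting* if this evaluation classifies all examples correctly. It is *realizable* if the expression placeholders can be replaced so that $R(L(r))=R_r$ for all triggers at once.

**Lemma 4.** *A sketch has a consistent completion if and only if some guess is accepting and realizable.*

*Proof.* Every completion induces a realizable guess, made of its operators, truth sets and profiles. By induction on subformulas, the evaluation of this guess agrees with the semantics of the completion on $U$. Conversely, every realizable guess is induced by a completion. Indeed, by Remark 1, each subset of $U$ is separated from its complement in $U$ by an LTL formula. ∎

### 5.1 Tame sketches

**Theorem 2.** *Problem 1 is decidable for tame sketches.*

*Proof.* There are finitely many guesses, so by Lemma 4 it suffices to decide realizability.

*Reduction to flat expressions.* Let $F$ be the set of finite prefixes of words in $U$. It is regular and closed under taking factors. For $\alpha,\beta\in U$, the language

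$$F_{\alpha,\beta}=\{\alpha[0,n)\mid n\ge1,\ \alpha[n-1,\infty)=\beta\}\subseteq F$$

is also regular. Compute a morphism $\eta\colon\Sigma^*\to H$ into a finite monoid that recognizes $F$, all $F_{\alpha,\beta}$, and the languages of all closed subexpressions of the sketch. Here $\eta$ *recognizes* $C$ if $C=\eta^{-1}(\eta(C))$.

The *type* of a language $L$ is $\mathrm{tp}(L)=\eta(L\cap F)$. It determines the profile, because $(\alpha,\beta)\in R(L)$ if and only if $\mathrm{tp}(L)$ meets $\eta(F_{\alpha,\beta})$. Since $F$ is recognized and closed under factors, all languages $L,L'$ and all recognized languages $C$ satisfy

$$
\begin{aligned}
\mathrm{tp}(L\cup L')&=\mathrm{tp}(L)\cup\mathrm{tp}(L'), &\mathrm{tp}(LL')&=\big(\mathrm{tp}(L)\,\mathrm{tp}(L')\big)\cap\eta(F),\\
\mathrm{tp}(L\cap C)&=\mathrm{tp}(L)\cap\eta(C), &\mathrm{tp}(L^*)&=\mathrm{tp}(L)^*\cap\eta(F).
\end{aligned}
$$

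Here $\mathrm{tp}(L)^*$ is the submonoid generated by $\mathrm{tp}(L)$.

In a tame sketch, every subexpression that is not flat is formed by one of these four operations. Hence the types of the flat subexpressions effectively determine all profiles. It remains to decide, given a set $T_e\subseteq H$ for every flat subexpression $e$, whether some replacement of the placeholders achieves

$$\mathrm{tp}(L(e))=T_e\quad\text{for all flat }e.\tag{4}$$

*Few words suffice.* Suppose that (4) holds. For each flat $e$ and each $g\in T_e$, choose a word of $L(e)\cap F$ with image $g$. Since $e$ is flat, its membership in $L(e)$ is witnessed by at most one word for each placeholder occurrence in $e$. These words are factors of the chosen word and so lie in $F$.

Shrink the language of each placeholder to the words used for it in these witnesses. All expression operators are monotone, so no type grows. The witnesses ensure that no flat expression loses an element of its type. Thus (4) still holds.

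Let $J$ be the total number of placeholder occurrences in all flat subexpressions. Each placeholder now denotes a set

$$\{\alpha_1[0,n_1),\dots,\alpha_k[0,n_k)\}\qquad\text{with }\alpha_i\in U\text{ and }0\le k\le J|H|.$$

We try all choices of $k$ and $\alpha_1,\dots,\alpha_k$ for all placeholders. Only the lengths $n_i$ remain unknown.

*Finding the lengths.* Let $\alpha,\beta\in U$, and let $C$ be a regular language. Each of the conditions

$$\beta[0,n)\in C,\qquad\beta[n,\infty)=\alpha,\qquad\beta[0,n)=\alpha[0,n)$$

defines an effectively ultimately periodic set of numbers $n$. These conditions can therefore be used in Presburger arithmetic. For flat $e$ and $\beta\in U$, we construct a Presburger formula $\mu_{e,\beta}(n)$ that expresses $\beta[0,n)\in L(e)$ in terms of the unknown lengths.

- For closed $e$, we use the first condition. This covers all starred flat expressions.
- For a placeholder, we use $\bigvee_i\big(n=n_i\land\beta[0,n)=\alpha_i[0,n)\big)$.
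- Union and intersection become disjunction and conjunction.
- For a concatenation $ee'$, we use
$$\exists n',n''\Big(n=n'+n''\land\mu_{e,\beta}(n')\land\bigvee_{\gamma\in U}\big(\beta[n',\infty)=\gamma\land\mu_{e',\gamma}(n'')\big)\Big).$$

Now $g\in\mathrm{tp}(L(e))$ is expressed by

$$\bigvee_{\beta\in U}\exists n\,\big(\mu_{e,\beta}(n)\land\beta[0,n)\in\eta^{-1}(g)\big).$$

Condition (4) is a finite Boolean combination of such formulas. Whether suitable lengths exist is thus a sentence of Presburger arithmetic, which is decidable. ∎

Every sketch with at most one occurrence of an expression placeholder is tame. The two occurrences in Theorem 1 are therefore optimal.

### 5.2 Sketches without intersection

Without intersection, long matches can be shortened. The first step of the next proof is Moore's partition refinement argument [11].

**Lemma 5.** *For every language $L$, there is a set $L'\subseteq\{\varepsilon\}\cup\{\alpha[0,n)\mid\alpha\in U,\ n<2M\}$ such that $R(L')=R(L)$, and $\varepsilon\in L'$ if and only if $\varepsilon\in L$.*

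*Proof.* For $\alpha,\beta\in U$, write $\alpha\equiv_k\beta$ if $\alpha[0,k)=\beta[0,k)$. Then $\alpha\equiv_{k+1}\beta$ holds if and only if the first symbols agree and $\alpha[1,\infty)\equiv_k\beta[1,\infty)$. So once two consecutive equivalences coincide, all later ones do. A partition of $U$ can be properly refined at most $M-1$ times. Hence $\equiv_M$ is equality, and a word of length at least $M$ is a prefix of at most one word in $U$.

Remove from $L$ all nonempty words that are not prefixes of words in $U$. Consider a remaining word $\alpha[0,n)$ with $n\ge2M$. The sequence of suffixes $\alpha[k,\infty)$ is periodic from $k=M-1$ on, with period at most $M$. So there is an $n'$ with $M\le n'<2M$ and $\alpha[n'-1,\infty)=\alpha[n-1,\infty)$. Replace $\alpha[0,n)$ by $\alpha[0,n')$. Both words contribute the same single pair to the profile. ∎

**Theorem 3.** *Problem 1 is in NP for sketches without intersection.*

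*Proof.* Let $\sigma=\{(\alpha,\alpha[1,\infty))\mid\alpha\in U\}$, and compose relations from left to right. Profiles obey the following rules.

- $R(L\cup L')=R(L)\cup R(L')$.
- $R(LL')$ is the union of $R(L)\circ\sigma\circ R(L')$, of $R(L)$ if $\varepsilon\in L'$, and of $R(L')$ if $\varepsilon\in L$.
- $R(L^*)=R(L)\circ(\sigma\circ R(L))^*$.

For an expression without intersection, the profile and the membership of $\varepsilon$ therefore depend only on the same data for its placeholders. They can be computed from these data in polynomial time.

By Lemma 5, it suffices to guess for each expression placeholder a subset of $\mathcal O(M^2)$ words of length $\mathcal O(M)$. We also guess the operators and the subsets of $U$ for the other placeholders. We then compute the profiles and check that the resulting guess is accepting. Correctness follows from Lemma 4. ∎

## 6 Conclusion and Future Work

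We have shown that the decidability of sketch existence does not extend from LTL to PSL with intersection and expression placeholders. It fails for one explicit sketch with two placeholder occurrences. For core PSL with intersection, a simple syntactic check guarantees decidability, and the NP bound survives if the sketch avoids intersection.

Several questions remain. We have not determined the exact complexity for tame sketches, and our upper bounds do not cover further PSL operators such as fusion. The constant $K$ in Theorem 1 comes from a Diophantine equation for a complete set, and we do not know its least possible value. Finally, the sketch (1) uses two intersections. We do not know whether one intersection and two placeholder occurrences already suffice for undecidability.

## References

1. Bordais, B., Neider, D., Roy, R.: The complexity of learning LTL, CTL and ATL formulas. In: STACS (2025)
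2. Bozga, M., Iosif, R.: On decidability within the arithmetic of addition and divisibility. In: FoSSaCS (2005)
3. Chen, Q., Wang, X., Ye, X., Durrett, G., Dillig, I.: Multi-modal synthesis of regular expressions. In: PLDI (2020). arXiv:1908.03316
4. Davis, M.: Hilbert's tenth problem is unsolvable. American Mathematical Monthly 80, 233–269 (1973)
5. Eisner, C., Fisman, D.: A Practical Introduction to PSL. Springer (2006)
6. Göller, S., Haase, C., Ouaknine, J., Worrell, J.: Branching-time model checking of parametric one-counter automata. In: FoSSaCS (2012)
7. Lipshitz, L.: The Diophantine problem for addition and divisibility. Transactions of the AMS 235, 271–283 (1978)
8. Lutz, S., Neider, D., Roy, R.: Specification sketching for Linear Temporal Logic. arXiv:2206.06722 (2022); also in ATVA (2023). Statement numbers refer to the arXiv version.
9. Mascle, C., Fijalkow, N., Lagarde, G.: Learning temporal formulas from examples is hard. arXiv:2312.16336
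10. Matiyasevich, Y.: Enumerable sets are Diophantine. Doklady Akademii Nauk SSSR 191, 279–282 (1970)
11. Moore, E.F.: Gedanken-experiments on sequential machines. In: Automata Studies. Princeton University Press (1956)
12. Pérez, G.A., Raha, R.: Revisiting parameter synthesis for one-counter automata. In: CSL (2022). arXiv:2005.01071
13. Robinson, J.: Definability and decision problems in arithmetic. Journal of Symbolic Logic 14, 98–114 (1949)
14. Roy, R., Fisman, D., Neider, D.: Learning interpretable models in the Property Specification Language. In: IJCAI (2020). arXiv:2002.03668
15. Ye, X., Chen, Q., Wang, X., Dillig, I., Durrett, G.: Sketch-driven regular expression generation from natural language and examples. TACL 8 (2020). arXiv:1908.05848
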